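# The Inverse-Square Threshold for Location Promotion in Symmetric Gravity Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Group-level location promotion assumes that geography lets a coarse description of a social network replace the full one in seed selection. We study this assumption for multi-hop independent cascades in symmetric gravity networks. Users have arbitrary homes in the plane and arbitrary masses, both of polynomially bounded range. Two users influence each other at a rate equal to the product of their masses times a power $-\alpha$ of their distance.

We show that the complexity of seed selection changes exactly at the inverse-square law. For $\alpha\le2$, a randomized quasi-polynomial algorithm finds $K$ seeds whose influence is optimal up to an $\varepsilon$ fraction of the total user weight. A second such algorithm attains ratio $1-\varepsilon$ against the optimum with all rates reduced by any fixed factor $1-\gamma$. For every $\alpha>2$, both guarantees are NP-hard for small enough constants.

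## 1 INTRODUCTION

Location promotion asks for $K$ seed users whose word of mouth brings the most visitors to a point of interest. The GLP framework [1] replaces users by a few geo-communities, describes movement by a Pareto law in the distance, and selects groups greedily. Its guarantee is about $1-1/e$, within a group-level model that counts one hop between groups. That ratio is already available on arbitrary networks [2]. Two questions therefore remain.

**(1) When does a group-level description predict the true cascade?** A cascade may leave a region and return many times. Near a phase transition, slight rounding of the rates can change its size drastically.

**(2) Does geography make near-optimal seeding tractable?** General networks admit no approximation scheme unless P = NP, even when influence is symmetric [3].

We answer both when influence itself follows a symmetric gravity law with decay exponent $\alpha$. Reported exponents are near 1 for online friendships [4] and near 2 for telephone contacts [5].

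**A Motivating Example:** Take two chains of $t$ unit-mass users, at distance $t$ from each other. Their total interaction rate is of order $t^{2-\alpha}$. For $\alpha>2$, chains can act as insulated wires and encode a hard graph. For $\alpha\le2$, they cannot be insulated. The main task is to prove that no other arrangement of positions and masses gets around this.

Our contributions are as follows. Here $W$ is the total user weight, and $\mathrm{OPT}_\beta$ is the optimum when all rates are multiplied by $\beta$. Coordinates and masses have polynomially bounded range.

1. For $\alpha\le2$, the seed sets in the core of a square fall into quasi-polynomially many types. Sets of one type are nearly interchangeable, whatever is seeded outside the square (Lemmas 5.1 and 5.2). No rate is rounded and no hop is discarded.
2. For $\alpha\le2$ and fixed $\varepsilon,\gamma>0$, randomized quasi-polynomial time suffices to reach influence $\mathrm{OPT}_1-\varepsilon W$ (Theorem 5.4), and also $(1-\varepsilon)\mathrm{OPT}_{1-\gamma}$ (Theorem 5.5).
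3. There is an absolute constant $c>0$ such that reaching $\mathrm{OPT}_{1-c}-cW$ is NP-hard for every $\alpha>2$ (Theorem 6.1).

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 constructs the group-level description. Section 5 gives the algorithms, and Section 6 proves hardness.

## 2 RELATED WORK

**(1) Location-aware influence maximization.** The algorithms of [6, 7] use geography to select or weight the target users and have ratio at most $1-1/e$. Group-based methods [1, 8] optimize a coarsened diffusion model. Approximation schemes exist for some geometric coverage problems [9], which involve no propagation.

**(2) Approximability of independent cascades.** The ratio $1-1/e$ is optimal on directed networks [2]. On undirected networks greedy does better by a small constant [10], but the problem is APX-hard [3]. Trees admit an approximation scheme [11]. We know of no earlier scheme or hardness result for independent cascades in gravity networks.

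**(3) Techniques.** We use Sellke's exponential thresholds [12], Arora's shifted quadtree [13], and the sampling argument for free games [14]. Grouping distant interactions is the idea of multipole methods [15]. Section 5.4 adapts sprinkling [16] and an argument of Hutchcroft [17]. Section 6 starts from independent set, as [3] does. The special role of exponent 2 in percolation on the line is classical [18]. Our main new tool, Lemma 4.3, applies to arbitrary positions and masses.

## 3 PROBLEM FORMULATION

**Definition 3.1.** A *gravity network* has a set $V$ of $n$ users, identified with distinct points of $\{0,\dots,\Delta-1\}^2$, where $\Delta\ge2$ is a power of two. User $v$ has mass $m_v\in[1/\Delta,\Delta]$ and weight $w_v\ge0$. The rate of a pair is
$$\lambda_{uv}=m_um_v\,\psi(|u-v|),\qquad \psi(s)=(s+s_0)^{-\alpha},$$
for fixed $s_0,\alpha\ge0$. At intensity $\beta$, each undirected edge is independently *live* with probability $1-e^{-\beta\lambda_{uv}}$. The live components are called *clusters*.

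For location promotion, $w_v$ is the probability that $v$ visits the promoted location once informed. The kernel has the Pareto form of [1], with $\alpha=\tau+1$. A function on users or pairs is extended to sets by summation, and $W=w(V)$.

**Definition 3.2.** The influence $\sigma_\beta(S)$ is the expected total weight of the clusters meeting $S$. For $1\le K\le n$, let $\mathrm{OPT}_\beta=\max_{|S|\le K}\sigma_\beta(S)$. We omit the subscript when $\beta=1$.

This is the independent cascade model with symmetric probabilities, so $\sigma_\beta$ is monotone and submodular [2]. Algorithms use unit-cost real arithmetic and random numbers.

Sections 4 and 5 assume $\alpha\le2$. They use only the following consequence, which also holds for $\beta\psi$:
$$\psi(s)\text{ is nonincreasing, and }s^2\psi(s)\text{ is nondecreasing.}\tag{1}$$

## 4 GROUP-LEVEL SIGNATURES

Fix $\eta\in(0,1/4)$ and a half-open square $Q$ of side $R\in[1,\Delta]$ that contains a user. Its *core* $Q^\circ$ consists of the users in $Q$ at distance at least $\eta R$ from its boundary. Let $I$ consist of the users in $Q$ at distance at least $\eta R/2$ from its boundary, and let $J=V\setminus I$.

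For a sufficiently large absolute constant $c_0$, put
$$H=\ln(8/\eta),\qquad M=\left\lceil c_0(H\log_2\Delta/\eta^2)^2\right\rceil,\qquad r=\frac{\eta R}{32M}.$$
Divide $Q$ into the fewest equal squares $G_1,\dots,G_D$ of side $\rho\le\eta r/(32H)$. These are the *groups*. Their number is $D=(\log(2\Delta)/\eta)^{O(1)}$.

### 4.1 Routing Influence through Groups

Let $b_j(v)=m_v\psi(\sup_{z\in G_j}|v-z|)$. Each group supplies two *channels*. A channel $c$ has a sending function $p_c$ and a receiving function $q_c$:

| Channel | $p_c(u)$ | $q_c(v)$ |
|---|---|---|
| inward, group $j$ | $b_j(u)$ | $m_v\mathbf 1[v\in G_j\cap I]$ |
| outward, group $j$ | $m_u\mathbf 1[u\in G_j]$ | $b_j(v)\mathbf 1[v\in J]$ |

Put $B_{uv}=\sum_cp_c(u)q_c(v)$. At most one channel contributes to each pair, and $B_{uv}\le\lambda_{uv}$ for $u\ne v$. If $v\in I$ or $u\in Q$, then, including the case $u=v$,
$$B_{uv}\ge m_um_v\,\psi(|u-v|+2\rho).\tag{2}$$

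Sample the following independently:

- for each ordered pair $u\ne v$, a Poisson number of *direct arcs* $u\to v$, with mean $\lambda_{uv}-B_{uv}$;
- for each user $v$ and channel $c$, an exponential threshold $\xi_{v,c}$ of mean 1.

A set $U$ *triggers* $v$ if $\xi_{v,c}\le p_c(U)q_c(v)$ for some $c$. Let $C(a)$ be the least set containing $a$ that is closed under direct arcs and triggering.

**Lemma 4.1.** *The set $C(a)$ has the law of the cluster of $a$.*

*Proof.* Process active users one at a time, and let $U$ be the processed set. When $u$ is processed, activate $v$ if there is a direct arc $u\to v$ or if $U\cup\{u\}$ triggers $v$.

For inactive $v$, the history reveals only that $\xi_{v,c}>p_c(U)q_c(v)$ for all $c$. By memorylessness, $v$ remains inactive with probability $e^{-(\lambda_{uv}-B_{uv})}e^{-B_{uv}}=e^{-\lambda_{uv}}$, independently over $v$. This is the usual exploration of a cluster. ∎

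Call $Z$ *inner* if $Z\subseteq Q^\circ$, and *outer* if $Z\subseteq V\setminus Q$. Its *side* is $I$ or $J$, respectively. In both cases, $Z$ is at distance at least $\eta R/2$ from the other side. Let $F(Z)\supseteq Z$ be the set of users that reach $Z$ by direct arcs within its side.

**Definition 4.2.** Let $\mathcal L_c$ be the set of integer powers of $1+\eta$ in $[p_c^{\min}/(1+\eta),\,p_c(V)]$, where $p_c^{\min}$ is the least positive value of $p_c$. Channels with $p_c\equiv0$ are ignored. The *signature* of $Z$ is the vector with entries
$$\ell_c=\min\{t\in\mathcal L_c:\ \xi_{v,c}\le t\,q_c(v)\text{ for some }v\in F(Z)\},$$
where $\min\emptyset=\infty$. A signature *fires* on $U$ if $\ell_c\le p_c(U)$ for some $c$.

The distances defining $b_j$ lie in $[\rho/2,5\Delta]$. By (1), the positive values of $p_c$ therefore differ by a factor $O(\Delta^4D)$. Hence the set $\Sigma$ of possible signatures satisfies
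$$\log|\Sigma|\le(\log(n\Delta)/\eta)^{O(1)}.\tag{3}$$

### 4.2 Crossing without the Channels

Fix a user $a$ and an inner or outer set $Z$. Write $C=C(a)$, $F=F(Z)$ and $B(C,F)=\sum_{u\in C,v\in F}B_{uv}$. The next lemma says that a cascade can rarely reach $Z$ by direct arcs without also building up a large channel rate.

**Lemma 4.3. (Crossing lemma.)** *The following four events hold together with probability at most $\eta/2$: $C$ meets $Z$; $a\notin F$; $C$ triggers no user of $F$; and $B(C,F)\le H$.*

*Proof.* We assign costs to arcs so that the expected total cost is small, while every crossing costs at least 1.

Let $C'=C$ if $Z$ is inner, and $C'=C\cap Q$ if $Z$ is outer. Then (2) applies to all of $C'\times F$. For a region $T$, put
$$\nu(T)=\sqrt{m(C'\cap T)\,m(F\cap T)}.$$
This function is monotone. By Cauchy–Schwarz, it is superadditive on disjoint regions.

Let $\Psi=r^2\psi(r)$. Suppose $B(C,F)\le H$ and $d\ge r$. For disjoint regions $T_i$ of diameter at most $d-2\rho$, (1) and (2) give
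$$\sum_i\nu(T_i)^2\le H/\psi(d)\le Hd^2/\Psi.\tag{4}$$

Set $\kappa=72\sqrt{512H/(M\Psi)}$. A pair $e=(u,v)\in C'\times F$ of length $|e|>0$ is *long* if $|e|>r$. It is *thin* if $|e|\le r$ and the closed disc of radius $6|e|$ about $u$ has $\nu\le\kappa|e|$.

When $B(C,F)\le H$, give long pairs cost $\varphi(e)=1$ and thin pairs cost $\varphi(e)=128|e|/(\eta R)$. All other costs are zero.

*Step 1: In every configuration,*
$$\sum_{u\ne v}(\lambda_{uv}-B_{uv})\,\varphi(u,v)\le\eta/2.\tag{5}$$
We may assume $B(C,F)\le H$. For a long pair, (1) and (2) give $\lambda_{uv}\le(1+2\rho/r)^2B_{uv}$. Long pairs thus contribute at most $8\rho H/r\le\eta/4$.

Divide the thin pairs into length classes $(s/2,s]$, with $s=r2^{-i}\ge1$. There are at most $\log_2\Delta$ classes. For one class, consider the half-open squares of side $2s$ with corners in $s\mathbb Z^2$. They form four families of disjoint squares.

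Each thin pair $e$ of the class lies in such a square $T$. Its diameter is less than $6|e|$, so $\nu(T)\le\kappa s$. One endpoint of $e$ is in $Q$, so $T$ lies in the concentric square $3Q$ of side $3R$. Summing over these squares gives
$$\sum_e\lambda_e|e|\le\sum_T\nu(T)^2\psi(s/2)\,s\le\kappa s^2\psi(s/2)\cdot4\nu(3Q)\le16\kappa\Psi\,\nu(3Q).$$
By (4) with $d=5R$, this is $O(RH/\sqrt M)$. All thin pairs therefore contribute $O(H\log\Delta/(\eta\sqrt M))$ to (5). This is at most $\eta/4$ by the choice of $c_0$.

*Step 2: On the event in the lemma, some path of direct arcs has cost at least 1.*

Order $C$ by activation. Every user of $C\cap F$ was activated by a direct arc from an earlier user. If that earlier user is on the side of $Z$, it also belongs to $F$. Tracing back from $C\cap Z$ thus gives a path, increasing in activation order, that starts at a user $u_0$ on the other side and then stays in $F$ until it reaches $Z$.

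If $Z$ is outer, keep only the part up to the first user outside $Q$. In both cases, all retained arcs lie in $C'\times F$. The last retained user is at distance at least $\eta R/2=16Mr$ from $u_0$.

If a retained arc is long, we are done. Otherwise, for $0\le i<M$, let $z_i$ be the first user on the path at distance at least $16ri$ from $u_0$. The discs $T_i$ of radius $7r$ about these users are disjoint. By (4) with $d=16r$, at least $M/2$ of them satisfy $\nu(T_i)\le\kappa r/72$.

Fix such an $i$, and follow the path from $z_i$ until its distance from $z_i$ first exceeds $r$. Under the map $z\mapsto|z-z_i|$, the segments of these arcs cover $[0,r]$.

Each arc $e$ here that is not thin lies in a disc of radius $6|e|$, contained in $T_i$, with $\nu>\kappa|e|$. By the Vitali covering lemma, these discs have a disjoint subfamily whose threefold dilations cover them all. By superadditivity, this subfamily has $\sum|e|\le\nu(T_i)/\kappa\le r/72$. The arcs that are not thin thus cover a part of $[0,r]$ of length at most $36\cdot r/72=r/2$.

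The thin arcs of this subpath therefore have total length at least $r/2$. Summing over $i$ gives thin length at least $Mr/4=\eta R/128$, and hence cost at least 1.

*Step 3: Counting.* Delete one retained arc $e=(u,v)$ from the configuration $\omega$. The user $u$ stays in $C'$, since it was activated before $v$. The user $v$ stays in $F$, by the remainder of the full path. Both $C$ and $F$ can only shrink. Hence $\varphi(e;\omega-e)\ge\varphi(e;\omega)$.

By Step 2, the probability in the lemma is at most
$$\mathbb E\sum_{e\in\omega}\varphi(e;\omega-e)=\mathbb E\sum_{u\ne v}(\lambda_{uv}-B_{uv})\,\varphi(u,v;\omega)\le\eta/2.$$
The equality is the identity $\mathbb E[Nf(N-1)]=\mathbb E[N]\,\mathbb E[f(N)]$ for a Poisson variable $N$. ∎

### 4.3 Predicting the Cascade

**Theorem 4.4.** *If $a\in F(Z)$ or the signature of $Z$ fires on $C(a)$, then $C(a)$ meets $Z$. The probability that $C(a)$ meets $Z$ although neither condition holds is at most $\eta$.*

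*Proof.* Either condition puts a user of $F$ in $C$, which proves the first claim.

Condition on all direct arcs, which determine $F$, and on the thresholds outside $F$. Let $C^-\subseteq C$ be the cascade obtained when users of $F$ cannot be triggered. It is now determined. Put $\Lambda=\sum_cp_c(C^-)q_c(F)$. Define $\Lambda'$ likewise, with each positive $p_c(C^-)$ rounded down to $\mathcal L_c$. Then $\Lambda'\le\Lambda\le(1+\eta)\Lambda'$.

The signature fails to fire on $C^-$ with probability $e^{-\Lambda'}$. The smaller event $E$, that $C^-$ triggers no user of $F$, has probability $e^{-\Lambda}$. The difference is at most $\eta\Lambda'e^{-\Lambda'}\le\eta/e$.

On $E$ we have $C=C^-$ and $\Lambda=B(C,F)$. The event $E\cap\{\Lambda>H\}$ has probability at most $e^{-H}=\eta/8$. Lemma 4.3 covers the remaining case. The total is at most $\eta(1/e+1/8+1/2)<\eta$. ∎

## 5 GROUP-LEVEL LOCATION PROMOTION

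We first treat clusters of bounded value. Let $g:2^V\to[0,1]$ have a polynomial-time unbiased estimator with values in $[0,1]$. Define
$$\Phi(S)=\mathbb E\sum_{\text{clusters }T\text{ meeting }S}g(T).$$

### 5.1 Types of Seed Sets

Fix $Q$ and $k\ge1$. Let $X=\{a_1,\dots,a_k\}$ be inner, listed in a fixed order, and let $Y$ be outer. Write $X_{<i}=\{a_1,\dots,a_{i-1}\}$. Charging each cluster to its first seed and using Lemma 4.1,
$$\Phi(X\cup Y)-\Phi(Y)=\sum_{i=1}^k\mathbb E\big[g(C(a_i))\,\mathbf 1[C(a_i)\cap(X_{<i}\cup Y)=\emptyset]\big].\tag{6}$$

Split the randomness into two independent parts. Let $y$ consist of the direct arcs within $J$ and the thresholds of $J$. Let $x$ consist of everything else, together with a uniform index $i\in\{1,\dots,k\}$.

The signature $\ell_Y(y)$ of $Y$ depends only on $y$. The *record* of $X$ depends only on $x$. It consists of $a_i$, the bit $\mathbf 1[a_i\in F(X_{<i})]$, and the signature of $X_{<i}$. There are at most $2n|\Sigma|$ records.

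Given $x,y$, a record with user $a$, and any $\ell\in\Sigma$, define a payoff as follows. It is $g(C(a))$ if the record's bit is zero and neither its signature nor $\ell$ fires on $C(a)$. Otherwise it is zero. Let $f_X(y,\ell)$ be the expected payoff over $x$, using the record of $X$. Put
$$\|f\|=\mathbb E_y\max_{\ell\in\Sigma}|f(y,\ell)|,\qquad d(X,X')=\|f_X-f_{X'}\|.$$

**Lemma 5.1.** *For inner $k$-sets $X,X'$ and every outer set $Y$,*
$$|\Phi(X\cup Y)-\Phi(X'\cup Y)|\le k\,(d(X,X')+2\eta).$$

*Proof.* Apply Theorem 4.4 to $X_{<i}$ and to $Y$, noting that $a_i\notin F(Y)$. It shows that $k\,\mathbb E_yf_X(y,\ell_Y(y))$ exceeds (6) by an amount in $[0,2\eta k]$. The same holds for $X'$. Subtract the two statements. ∎

**Lemma 5.2.** *A family of inner $k$-sets with pairwise distances greater than $2\eta$ has size at most*
$$N^*=2(2n|\Sigma|)^t,\qquad t=\lceil2\eta^{-2}\ln(2|\Sigma|)\rceil.$$

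*Proof.* Draw independent samples $x_1,\dots,x_t$. Let $\hat f_X$ be the average payoff on these samples. For each fixed $X$ and $y$, Hoeffding's maximal inequality gives
$$\mathbb E\max_\ell|\hat f_X(y,\ell)-f_X(y,\ell)|\le\sqrt{\ln(2|\Sigma|)/(2t)}\le\eta/2.$$
Thus $\|\hat f_X-f_X\|\le\eta$ with probability at least $1/2$. Fix samples for which this holds for at least half the family.

The function $\hat f_X$ depends on $X$ only through its $t$ records. Two sets in that half with equal records would be at distance at most $2\eta$. Their record sequences are therefore distinct. ∎

By (3), $\log N^*\le(\log(n\Delta)/\eta)^{O(1)}$.

### 5.2 Algorithm of Seed Selection

**Algorithm 1.** *Input:* the network, $g$, a budget $K$, and $\delta\in(0,1)$. Put $h=\log_2\Delta$ and $\eta=\delta/(48h)$.

1. Choose a root square of side $2\Delta$ with lower left corner uniform in $(-\Delta,0]^2$. Build its quadtree down to side 1.
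2. Call a user *admissible* if it lies in the core of its cell at each side length $2,4,\dots,\Delta$.
3. In each leaf, list all sets of its admissible users. There are at most two such sets.
4. For each cell of side $2,4,\dots,\Delta$, in that order, form all unions of one listed set from each child. For each size $k\le K$, scan these unions. Keep a set if its estimated distance from every kept $k$-set exceeds $3\eta$. Distances are estimated within $\eta$, and the empty set is always kept.
5. At the root, form the unions of size at most $K$. Estimate $\Phi$ for each within $\eta K$, and return the best.

**Theorem 5.3.** *For $\alpha\le2$, with probability at least $4/5$, Algorithm 1 returns $S$ with $\Phi(S)\ge\max_{|X|\le K}\Phi(X)-\delta K$, in time $\exp((\log(n\Delta)/\delta)^{O(1)})$.*

*Proof.* Suppose all estimates are accurate. Kept sets of equal size have pairwise distances greater than $2\eta$. Each cell therefore keeps at most $(K+1)N^*$ sets, and we abort if this bound is exceeded.

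To estimate a distance, sample $y$, enumerate $\ell\in\Sigma$, and estimate the inner expectations by sampling $x$. Only $O(nh)$ cells contain users. By Hoeffding's inequality, all estimates can be made accurate with probability $9/10$ within the stated time.

A user is inadmissible with probability at most $4\eta h$. With probability at least $9/10$, an optimal set thus has at most $40\eta hK$ inadmissible members. Delete them, losing at most 1 each.

Now pass through the cells from the bottom up. In each cell, the current set's part is one of the unions formed in Step 4. Replace it by a kept set of the same size $k$ at distance at most $4\eta$. By Lemma 5.1, this loses at most $6\eta k$, and hence at most $6\eta K$ per level.

The resulting set is examined in Step 5, which loses at most $2\eta K$ more. The total loss is at most $48\eta hK=\delta K$. ∎

### 5.3 Additive Guarantee

In the next two proofs we may assume $K\ge8/\varepsilon$. Otherwise we enumerate all seed sets and estimate their influence by simulation, which is efficient because $W\le n\,\mathrm{OPT}_\beta$.

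Reserve $k_0=\lfloor\varepsilon K/4\rfloor\ge\varepsilon K/8$ seeds. By submodularity, for each $\beta$ there is a set $X^*$ with
$$|X^*|\le K-k_0,\qquad\sigma_\beta(X^*)\ge(1-\varepsilon/4)\,\mathrm{OPT}_\beta.\tag{7}$$

**Theorem 5.4.** *Let $\alpha\le2$ and $\varepsilon\in(0,1/2)$. With probability at least $2/3$, one can find at most $K$ seeds with $\sigma(S)\ge\mathrm{OPT}-\varepsilon W$, in time $\exp((\log(n\Delta)/\varepsilon)^{O(1)})$.*

*Proof.* Form $A$ by drawing $k_0$ users independently, in proportion to weight. Put $\theta=(W/k_0)\ln(80/\varepsilon)$. A cluster heavier than $\theta$ misses $A$ with probability at most $\varepsilon/80$. So, with probability at least $19/20$ over $A$, the expected weight of such missed clusters is at most $\varepsilon W/4$.

Let $g(T)=w(T)/\theta$ if $w(T)\le\theta$ and $T\cap A=\emptyset$, and let $g(T)=0$ otherwise. For every $X$,
$$\sigma(A)+\theta\Phi(X)\le\sigma(A\cup X)\le\sigma(A)+\theta\Phi(X)+\varepsilon W/4.$$
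Run Algorithm 1 with budget $K-k_0$ and $\delta=\varepsilon W/(4\theta K)\ge\varepsilon^2/(32\ln(80/\varepsilon))$. Add $A$ to its output. By (7), the total loss is at most $3\varepsilon W/4$. ∎

In particular, for $\Delta\le n^{O(1)}$, this gives ratio $1-\varepsilon$ in quasi-polynomial time whenever $\mathrm{OPT}\ge W/\log^{O(1)}n$.

### 5.4 Multiplicative Guarantee

For campaigns of arbitrarily small reach, we use the two-function OSSS inequality [19], in the form of [17, Theorem 2.2]. Let $E$ be an increasing event of independent bits $\omega_e$. Suppose a decision tree determines an event $G$ and queries bit $e$ with probability $\delta_e$. Then
$$\mathrm{Cov}(\mathbf 1_E,\mathbf 1_G)\le\sum_e\delta_e\,\mathrm{Cov}(\mathbf 1_E,\omega_e).\tag{8}$$

**Theorem 5.5.** *Let $\alpha\le2$ and $\varepsilon,\gamma\in(0,1/2)$. With probability at least $2/3$, one can find at most $K$ seeds with $\sigma(S)\ge(1-\varepsilon)\mathrm{OPT}_{1-\gamma}$, in time $\exp((\varepsilon^{-1/\gamma}\log(n\Delta))^{O(1)})$.*

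*Proof.* Put $\beta=1-\gamma$. All simulations outside Algorithm 1 are run with total failure probability at most $1/10$. The standard greedy algorithm gives a set of influence at least $0.6\,\mathrm{OPT}$, and hence a number $U\in[\mathrm{OPT},2\,\mathrm{OPT}]$.

Starting from $A=\emptyset$, estimate marginal gains within $U/k_0$. Add users while some estimate exceeds $2U/k_0$. At termination, $|A|\le k_0$ and every marginal gain is at most $3U/k_0$. Let $\mathcal R$ be the set reached from $A$ at intensity 1. Put
$$\zeta=(\varepsilon/4)^{1/\gamma},\qquad\chi=\frac{3U}{k_0\zeta},\qquad\theta=\frac{4\chi}{\gamma}\ln\frac{4n}{\varepsilon}.$$
Call a fixed set $T$ *exposed* if $\Pr[T\cap\mathcal R=\emptyset]\ge\zeta$. Subsets of exposed sets are exposed.

*Step 1: Clusters that are not exposed are usually reached from $A$.* Obtain intensity 1 from intensity $\beta$ by adding independent edges of intensity $\gamma$. Let $q(T)$ be the probability that $T$ misses $\mathcal R$, given that $T$ is a cluster at intensity $\beta$. It is zero if $T$ meets $A$.

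Otherwise, let $\Lambda$ be the total rate between $T$ and the set reached from $A$ within $V\setminus T$ at intensity 1. The conditioning concerns only edges touching $T$. By Jensen's inequality,
$$q(T)=\mathbb Ee^{-\gamma\Lambda}\le(\mathbb Ee^{-\Lambda})^\gamma=\Pr[T\cap\mathcal R=\emptyset]^\gamma.$$
Thus $q(T)\le\varepsilon/4$ unless $T$ is exposed. This formula also gives an unbiased estimator of $q$.

*Step 2: Heavy exposed clusters are negligible.* Let $N(z)$ be the union of the exposed sets that contain $z$ and are connected by their own live edges. Note that $v\in N(z)$ exactly when $z\in N(v)$.

Given $\mathcal R$, edges outside $\mathcal R$ are unconditioned. The marginal gain of $z$ is therefore the expected weight joined to $z$ by live paths avoiding an independent copy of $\mathcal R$. Each member of $N(z)$ is joined in this way with conditional probability at least $\zeta$. Hence $\mathbb E\,w(N(z))\le\chi$ at intensity 1, and by monotonicity at every intensity $b\le1$.

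Fix $v$. Let $E$ be the increasing event that $v$ lies in a connected exposed set heavier than $\theta$. Independently mark each user $u$ with probability $1-e^{-w_u/\theta}$. Let $G$ be the event that $N(v)$ contains a mark. Then $\Pr[G\mid E]\ge1-1/e$ and $\Pr[G]\le\chi/\theta\le1/8$. So $\mathrm{Cov}(\mathbf 1_E,\mathbf 1_G)\ge\Pr[E]/2$.

To determine $G$, query all marks. Then grow $N(u)$ from each marked $u$, querying the edges at users already known to belong to it. This finds all of $N(u)$, because subsets of exposed sets are exposed. By symmetry, an edge $zz'$ is queried only if $N(z)$ or $N(z')$ contains a mark. This has probability at most $2\chi/\theta$.

The marks are independent of $E$. Russo's formula and (8) now give
$$\frac{d}{db}\Pr\nolimits_b[E]=\sum_e\frac{\lambda_e}{1-e^{-b\lambda_e}}\mathrm{Cov}(\mathbf 1_E,\omega_e)\ge\sum_e\mathrm{Cov}(\mathbf 1_E,\omega_e)\ge\frac{\theta}{4\chi}\Pr\nolimits_b[E].$$
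Integrating over $[\beta,1]$ yields $\Pr_\beta[E]\le\varepsilon/(4n)$. At intensity $\beta$, exposed clusters heavier than $\theta$ thus have expected total weight at most $\varepsilon W/(4n)\le\varepsilon\,\mathrm{OPT}_\beta/4$.

*Step 3: Selection.* Let $g(T)=w(T)q(T)/\theta$ if $w(T)\le\theta$, and let $g(T)=0$ otherwise. Define $\Phi$ at intensity $\beta$. A cluster at that intensity is either contained in $\mathcal R$ or disjoint from it. Steps 1 and 2 therefore give, for every $X$,
$$\sigma(A\cup X)\ge\sigma(A)+\theta\Phi(X)\ge(1-\varepsilon/4)\,\sigma_\beta(X)-\varepsilon\,\mathrm{OPT}_\beta/4.$$

Run Algorithm 1 at intensity $\beta$ with budget $K-k_0$ and $\delta=\varepsilon U/(16\theta K)$. Here $1/\delta=O(\log(n/\varepsilon)/(\varepsilon^2\gamma\zeta))$, which gives the time bound. By (7), its output together with $A$ has influence at least
$$(1-3\varepsilon/4)\,\mathrm{OPT}_\beta-\varepsilon\,\mathrm{OPT}/8.$$
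This is at least $(1-\varepsilon)\mathrm{OPT}_\beta$ if $\mathrm{OPT}\le2\,\mathrm{OPT}_\beta$. Otherwise the greedy set already exceeds $\mathrm{OPT}_\beta$. Choose between the two by simulation, and rescale $\varepsilon$ to absorb the estimation error. ∎

## 6 HARDNESS ABOVE THE INVERSE-SQUARE LAW

**Theorem 6.1.** *There is an absolute constant $c>0$ such that, for every fixed $\alpha>2$ and $s_0\ge0$, it is NP-hard to find at most $K$ seeds with $\sigma(S)\ge\mathrm{OPT}_{1-c}-cW$. This holds with unit weights and $\Delta\le n^{O(1)}$.*

*Proof.* For some absolute $\delta\in(0,1)$, the following problem is NP-hard [20]. Given a 3-regular graph $\Gamma$ on $N$ vertices and an integer $K$, distinguish independence number at least $K$ from independence number at most $K-\delta N$. In the second case, every $K$-set spans at least $\delta N$ edges. Put $p=\delta/36$ and $\gamma=\delta/6$.

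*Construction.* Choose an even integer $s=N^{O(1)}$ with $s\ge N$ and $s^{\alpha/2-1}\ge N^7$. Let $\mu=\lceil Ns^{\alpha/2}\rceil$ and $L=2Ns^2$.

For vertex $i$, create a *row* of users $(x,is^2)$, $0\le x<L$, each of mass $N$. Number the edges $e=1,\dots,3N/2$. For an edge $e$ joining $i<j$, create a *column* on the line $x=es^2$, consisting of:

- *relays* of mass $\mu$, at all heights between $is^2$ and $js^2$ that are odd multiples of $s/2$;
- a lower connector of mass $\mu$, at height $is^2+1$;
- an upper connector at height $js^2-1$, whose integer mass makes its total rate to these relays $p+o(1)$.

The last mass is $\Theta(s^{\alpha/2}/N)$, so it lies between $N$ and $\mu$ for large $N$.

The *body* of $i$ consists of its row, the connectors next to that row, and the relays of the columns whose lower end is $i$. Each body has a spanning tree with all rates $\Omega(N^2)$. Since $n=N^{O(1)}$, all bodies are connected with probability $1-o(1)$ at every intensity in $[1-\gamma,1]$.

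*Insulation.* The intended edges between bodies join an upper connector to the relays of its own column. We bound the total rate of all others.

Distinct rows are at distance at least $s^2$, and their total mass is $O(N^3s^2)$. They contribute $O(N^6s^{4-2\alpha})$.

The columns have total mass $O(N^3s^{1+\alpha/2})$. Pairs in distinct columns, and the two connectors of one column, are at distance at least $s^2-2$. They contribute $O(N^6s^{2-\alpha})$.

A column user at distance $t\ge s/2$ from a row has total rate $O(\mu Nt^{1-\alpha})$ to it. Since $\alpha>2$, summing along the column gives $O(\mu Ns^{1-\alpha})$. All row and column pairs thus contribute $O(N^4s^{1-\alpha/2})$.

The total is $O(1/N)$. Also, the columns contain $o(NL)$ users, so $W=(1+o(1))NL$. Let $\bar S$ be the set of vertices whose bodies meet $S$. Then, uniformly in $S$,
$$\sigma_\beta(S)/L=f_\beta(\bar S)+o(N).$$
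Here $f_\beta$ is the influence in $\Gamma$ with independent edge probabilities lying in $[\beta p-p^2,\,p]$.

*The gap.* If a $K$-set $T$ spans at least $\delta N$ edges, counting paths gives
$$f_1(T)\le K+p(3K-2\delta N)+K\sum_{j\ge2}3\cdot2^{j-1}p^j\le K(1+3p)-2\delta pN+12p^2N.$$
If $T$ is an independent $K$-set, inclusion–exclusion over its one-hop neighbors gives
$$f_{1-\gamma}(T)\ge K(1+3p)-(3\gamma p+6p^2)N.$$
The second bound exceeds the first by $\delta pN$.

Take $c=\delta p/3\le\gamma$. Suppose $\Gamma$ has an independent $K$-set and $N$ is large. For any $S$ meeting the stated guarantee, $\bar S$ padded to size $K$ must then span fewer than $\delta N$ edges. Counting these edges decides the gap problem. ∎

Since $\mathrm{OPT}\le W$, neither Theorem 5.4 nor Theorem 5.5 extends to any $\alpha>2$, unless NP has randomized quasi-polynomial algorithms.

## 7 CONCLUSION

In symmetric gravity networks of polynomial range, the inverse-square law is the exact threshold for quasi-polynomial seed selection with arbitrarily small additive error, assuming NP has no randomized quasi-polynomial algorithms. The same threshold governs ratio $1-\varepsilon$ against a slightly damped optimum. At and below it, polylogarithmically many groups per region describe how seed sets interact through the full cascade.

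The algorithms establish a complexity bound and are not practical as they stand. We have not obtained polynomial running time, an extension to asymmetric influence, or ratio $1-\varepsilon$ against the undamped optimum for campaigns of very small reach.
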